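# Inverting Noisy Deep Generative Models: Layers Go Further than Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much noise can be tolerated when inverting a $d$-layer ReLU generator with Gaussian weights and constant expansion. Lei, Jalal, Dhillon and Dimakis invert such generators one layer at a time. Their guarantee covers noise that is exponentially small in $d$, and their experiments suggest that the approach can be more reliable than gradient descent.

We show that, for a large constant expansion, layer-wise inversion can be improved to handle worst-case noise of relative size $1/(10d)$, with recovery error twice the noise. No method tolerates noise $5/d$.

Our main result is a lower bound showing that gradient methods in the latent space stop well before this point. Noise of size $O(d^{-3/2}\log d)$ can hide the latent code from every algorithm that evaluates the squared loss and its gradient to accuracy $1/\mathrm{poly}(d)$. Such an algorithm needs a number of queries exponential in the latent dimension, even if it knows the weights and has unlimited computing power. Noise of the same order also traps exact gradient flow. The exponent $3/2$ in the query bound is sharp.

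## 1 Introduction

A generative model $G:\mathbb R^k\to\mathbb R^n$ can serve as a signal prior only if we can find the latent code behind a signal [2, 3]. Given $x=G(z^*)+\xi$, the usual approach is to run a gradient method on

$$f_x(z)=\tfrac12\|G(z)-x\|^2. \tag{1}$$

Lei et al. [1] proposed to recover the hidden layers in turn, starting from the output. For expansive Gaussian networks they proved exact recovery without noise, and an error bound of the form $(2/c)^d\epsilon$ with noise. They also reported experiments in which gradient descent gets stuck and their method succeeds. Their work raises two questions: how far can the noise guarantee be improved, and is there a provable advantage to going through the layers?

Existing guarantees for worst-case noise point the other way. The relative noise allowed in [1, Corollary 1] is exponentially small in $d$, and the layered pursuit of Aberdam et al. [7] also loses a factor at each layer. Gradient descent is known to tolerate relative noise of order $d^{-42}$ in sufficiently wide networks [4, 5, 6]. Noise independent of the weights is much more benign [8, 9].

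Without computational constraints, Matzberger and Prochno [10] recently showed that the critical noise level at infinite width is asymptotic to $3\pi/(2d)$, and they proved finite-width counterparts. We know of no earlier efficient algorithm that reaches this order. The hardness results of [1, 11] use specially designed weights and do not address this regime.

**Our Contributions:** We show that the two approaches tolerate different powers of the depth.

For layer-wise inversion the threshold is $\Theta(1/d)$. One correction step per layer removes the exponential growth of the error. As a consequence, the distance from an arbitrary $x$ to the range of $G$ can be approximated within a factor independent of the depth.

For algorithms that see $x$ through approximate values and gradients of (1), the threshold is $d^{-3/2}$, up to a logarithmic factor. We construct noise of this size that makes the loss almost independent of $z^*$ outside a cone of exponentially small measure. A variant creates a barrier that exact descent cannot cross. A matching algorithm finds the direction of $z^*$ from $d^3$ gradients when the noise is below $c\,d^{-3/2}$.

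## 2 Setup

The generator is $G=\phi_d\circ\cdots\circ\phi_1$, where $\phi_i(u)=\mathrm{ReLU}(W_iu)$, $W_i\in\mathbb R^{n_i\times n_{i-1}}$, $n_0=k$ and $n_d=n$.

**Assumption 1.** The entries of all weight matrices are independent, those of $W_i$ have law $\mathcal N(0,2/n_i)$, and $n_i\ge c_0n_{i-1}$ for a sufficiently large absolute constant $c_0$.

The variance is a normalization that gives $\|G(z)\|\approx\|z\|$. We do not optimize $c_0$, and it is much larger than the constants in [1]. Some increase over their factor $2.1$ is unavoidable, since our recovery guarantee holds for all codes at once and a Gaussian layer with that expansion is not injective [12].

Write $G_{i:j}=\phi_j\circ\cdots\circ\phi_{i+1}$ and $W_{+,u}=\mathrm{diag}(Wu>0)W$. Let $J_{i:j}(u)$ be the product of these masked matrices along the forward pass from $u$, so that $G_{i:j}(u)=J_{i:j}(u)u$. Put $J=J_{0:d}$. We use the backpropagation gradient
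$$\nabla f_x(z)=J(z)^\top(G(z)-x),$$
which is defined at every $z$.

Norms are Euclidean or operator norms, and $\hat u=u/\|u\|$. The constants $c,C,d_0$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute.

In Appendix A.1 we define what it means for $G$ to be *good*. Under Assumption 1 this has probability at least $1-e^{-k}$, and it implies $0.999\|z\|\le\|G(z)\|\le1.001\|z\|$ for all $z$. We state the results first and collect the proofs in the Appendix.

## 3 Invertibility by Layer-wise Methods

### 3.1 One Noisy Layer

Suppose $y$ approximates $\phi_i(h)$. The iteration
$$u\leftarrow u+W_i^\top(y-\phi_i(u)) \tag{2}$$
recovers $h$ with error about $\sqrt2\,\|y-\phi_i(h)\|$. This is GLMtron [13], or the one-layer case of PLUGIn [9]. Chaining this estimate through the network gives only an exponential bound, as with the linear programs of [1].

### 3.2 Error Bound for Arbitrary Depth

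After each layer we therefore return to the observation and take one gradient step with respect to the hidden vector just recovered. Fitting hidden vectors to the observation also appears in [14], where the layers are visited in the opposite order to enlarge the range.

> **Algorithm 1** (Layer-wise inversion with correction)
>
> **Input:** observation $x$, weights $W_1,\dots,W_d$, iteration count $T$.
>
> Set $y_d=x$. For $i=d,\dots,1$:
> 1. Starting from $u=0$, apply (2) with $y=y_i$ a total of $T$ times.
> 2. Set $y_{i-1}=u+J_{i-1:d}(u)^\top\big(x-G_{i-1:d}(u)\big)$.
>
> **Output:** $y_0$.

The cost is that of $O(T+d)$ passes through the network.

**Theorem 1 (Recovery at Noise of Order $1/d$).** *Let $G$ be good and $T\ge\log_2(10d)$. For every $z^*\ne0$ and every $\xi$ with $\|\xi\|\le\|z^*\|/(10d)$, Algorithm 1 applied to $x=G(z^*)+\xi$ gives*
$$\|y_0-z^*\|\le2\max\{\|\xi\|,\,2^{-T}\|z^*\|\}.$$

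Entrywise bounded noise is covered through $\|\xi\|\le\sqrt n\|\xi\|_\infty$. The theorem also yields an approximate projection with no assumption on the observation.

**Corollary 1.** *With $G$ and $T$ as above, let $x\in\mathbb R^n$ be arbitrary. Let $z$ be the better, for the loss (1), of $y_0$ and the best point on any fixed ray in $\mathbb R^k$. Then*
$$\|G(z)-x\|\le102\min_{z'}\|G(z')-x\|+3\cdot2^{-T}\|x\|.$$

**Remark 1.** The order $1/d$ cannot be improved. By Lemma 3(a), any two unit vectors in the range of a good generator are within $10/d$ of each other. Noise of relative size $5/d$ can therefore make two opposite directions indistinguishable. This is the midpoint obstruction studied in [10].

## 4 Challenges for Gradient-Based Inversion

### 4.1 Hiding the Code from the Loss

A query at $z$ asks for
$$A_x(z)=\Big(\frac{f_x(z)}{1+\|z\|},\ \nabla f_x(z)\Big)\in\mathbb R^{k+1}.$$
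A *$\tau$-accurate oracle* may return any vector within distance $\tau$ of $A_x(z)$. Such oracles are standard in lower bounds for gradient methods [15, 16]. The algorithm knows all the weights, queries adaptively, and may use unlimited computation. Momentum, restarts, smoothing and the negation step of [4] are all allowed.

**Theorem 2 (Small Noise Flattens the Loss).** *Suppose Assumption 1 holds and $d\ge d_0$. Let $L$ be an integer with $4\log d\le L\le\sqrt d$. Call $z^*$ normalized if $\|G_{0:L}(z^*)\|=1$. With probability at least $1-2e^{-k}$, the generator is good and there is a single map $A_0:\mathbb R^k\to\mathbb R^{k+1}$ with the following property.*

*Every normalized $z^*$ has an observation $x$ such that*
$$\|x-G(z^*)\|\le CL\,d^{-3/2}$$
*and*
$$\|A_x(z)-A_0(z)\|\le e^{-L}\qquad\text{whenever }\ \langle z,z^*\rangle\le\tfrac12\|z\|\|z^*\|.$$

Every ray contains exactly one normalized code, and its norm lies in $[0.99,1.01]$.

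**Corollary 2 (Query Lower Bound).** *Fix a generator as in Theorem 2. Draw a normalized $z^*$ with uniformly random direction and let $x$ be its observation. There is an $e^{-L}$-accurate oracle against which any algorithm making $N$ queries outputs a vector at angle less than $60^\circ$ from $z^*$ with probability at most*
$$(N+1)e^{-k/8}.$$
*If the answers are instead the true values plus independent $\mathcal N(0,\sigma^2I)$ errors, the bound increases by at most $Ne^{-L}/\sigma$. Every unsuccessful output $z$ has $\|G(z)-G(z^*)\|\ge c/d$.*

Take $L=\lfloor c\sqrt d\rfloor$ with $c$ small. Algorithm 1 then solves all these instances, while gradients of accuracy $e^{-\Theta(\sqrt d)}$ must be queried $e^{\Omega(k)}$ times. With $L=\Theta(\log d)$, the corollary shows that query algorithms lose a factor $\Omega(\sqrt d/\log d)$ in the projection problem of Corollary 1. Algorithm 1 escapes the bound because it differentiates with respect to hidden layers.

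The exponent has a simple source. At infinite width, the inner product of two outputs is a power series in the cosine between the unit inputs [17, 18]. Its nonconstant terms have total weight of order $d^{-2}$, which explains the threshold $1/d$. Each low-degree term, however, has weight only $O(d^{-3})$, and far from $z^*$ the loss sees only these terms. Removing them costs noise of order $d^{-3/2}$. Hiding a direction by cancelling low-degree terms is a known principle, used in statistical query lower bounds [19] and reflected in the information exponent [20].

At constant expansion the early layers are too far from their infinite-width limit for this cancellation to be accurate. We therefore build the noise at layer $L$. Beyond that layer, the network follows its limit on the relevant subspaces with error exponentially small in $L$.

**Remark 2.** Some restriction on accuracy is needed in a bound for all query algorithms. Exact gradients at $n$ suitable points reveal the projection of $x$ onto the span of the range of $G$, and Algorithm 1 can be applied to that projection.

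### 4.2 A Barrier for Exact Descent

For continuous descent methods, such as gradient flow, no restriction on accuracy is needed.

**Theorem 3 (Trapping Exact Descent).** *Suppose Assumption 1 holds, $d\ge d_0$ and $L=\lceil4\log d\rceil$. With probability at least $1-2e^{-k}$, every normalized $z^*$ has an observation $x'$ with $\|x'-G(z^*)\|\le Cd^{-3/2}\log d$ and the following property.*

*Let $z_0\neq0$ make an angle of at least $60^\circ$ with $z^*$ and minimize $f_{x'}$ on its own ray. Every continuous path from $z_0$ along which $f_{x'}\le f_{x'}(z_0)$ stays at distance at least $c/\log d$ from $z^*$.*

The angle condition holds for all but an $e^{-k/8}$ fraction of starting directions. On the same observation, Algorithm 1 achieves error $O(d^{-3/2}\log d)$.

### 4.3 Sharpness of the Exponent

**Theorem 4 (Recovery from Gradients).** *There is a randomized algorithm making $d^3$ nonadaptive queries with the following guarantee. Let $G$ be good, $z^*\ne0$ and $x=G(z^*)+\xi$. If $\|\xi\|\le cd^{-3/2}\|z^*\|$ and the oracle has accuracy $\tau\le cd^{-3}\|z^*\|$, then the output is within $3^\circ$ of $z^*$ with probability at least $1-4d^6e^{-ck}$.*

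For $k\ge C\log d$, the noise in Corollary 2 can thus be reduced by at most a factor $O(L)$.

## 5 Conclusion

At large constant expansion, the noise tolerance of layer-wise inversion improves from the exponentially small level of [1] to order $1/d$, and no further. Approximate gradients of the squared loss reach only $d^{-3/2}$, up to a logarithm. This gives a provable reason to invert a random generator through its layers. The separation is asymptotic in the depth. We have not determined the best constants, whether the logarithm is needed, or the thresholds for other losses.

## A Theoretical Analysis

We fix a sufficiently small absolute constant $\delta\le10^{-3}$, then choose $c_0$, and finally $d_0$. Implicit constants do not depend on these choices.

### A.1 Concentration

For $\rho=\cos\theta$ with $\theta\in[0,\pi]$, define the arc-cosine kernel [17] by
$$\kappa(\rho)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad\text{so that}\quad\kappa'(\rho)=1-\frac\theta\pi .$$
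Let $\kappa_t$ be its $t$-fold composition. For nonzero $u,v$ at angle $\theta$, put
$$Q_{u,v}=\kappa'(\cos\theta)\,I+\frac{\sin\theta}{\pi}R_{u,v},$$
where $R_{u,v}$ exchanges $\hat u$ and $\hat v$ and vanishes on their orthogonal complement. Then $\|R_{u,v}\|=1$, $Q_{u,u}=I$ and $\|Q_{u,v}-I\|\le2\theta/\pi$.

We use a weakened form of [6, Theorem 3.2], which concerns the Weight Distribution Condition of [3].

**Fact 1.** *There are absolute constants $C_1$ and $c_1\in(0,1]$ with the following property. Let $0<\epsilon\le1/2$, let $w\ge C_1p\epsilon^{-3}$, and let $W\in\mathbb R^{w\times p}$ have independent $\mathcal N(0,2/w)$ entries. With probability at least $1-e^{-c_1p}$, we have $\|W_{+,u}^\top W_{+,v}-Q_{u,v}\|\le\epsilon$ for all nonzero $u,v$.*

We need a range-restricted version, as in [5], with errors that are summable over the layers. Let $F$ be a ReLU network and $\mathcal V$ a family of subspaces of its input space. Take $V,V'\in\mathcal V$, vectors $u,a\in V$, and vectors $v,b\in V'$, with $u,v\neq0$. Let $u_t,v_t$ be the images of $u,v$ after $t$ layers. Let $a_t$ be the image of $a$ under the first $t$ masked matrices along the forward pass from $u$, and define $b_t$ likewise from $v$.

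We call $F$ *$\epsilon$-regular on $\mathcal V$* if, for all these choices and all $t\geq1$,
$$\big|\langle a_t,b_t\rangle-\langle a_{t-1},Q_{u_{t-1},v_{t-1}}b_{t-1}\rangle\big|\le\epsilon2^{-t}\|a_{t-1}\|\|b_{t-1}\|. \tag{3}$$
We always have $\epsilon\le\delta$. Taking $v=u$ and $b=a$ gives, inductively,
$$(1-\epsilon)\|a\|\le\|a_t\|\le(1+\epsilon)\|a\|. \tag{4}$$
The case $a=u$ shows that $u_t\ne0$, so the definition makes sense.

**Lemma 1.** *Let $0\le m<d$ and $1\le p\le n_m$. Let $F$ have any input dimension and independent Gaussian layers of widths $n_{m+1},\dots,n_d$, as in Assumption 1. Let $\mathcal V$ be a fixed family of at most $e^{4\sqrt{pn_m}}$ subspaces, each of dimension at most $p$. With probability at least $1-e^{-2p}$, the network $F$ is $\delta(p/n_m)^{1/6}$-regular on $\mathcal V$.*

*Proof.* By Sauer's lemma, a layer of width $w\ge p$ has at most $(ew/p)^p\le e^{2\sqrt{pw}}$ ReLU configurations on a subspace of dimension at most $p$.

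Consider layer $t$ of $F$, of width $w=n_{m+t}$, and condition on the earlier layers. The vectors $u_{t-1},a_{t-1}$ lie in a common member of a fixed family of subspaces of dimension at most $p$, and so do $v_{t-1},b_{t-1}$. For $c_0\ge9$, this family has size at most
$$\exp\Big(4\sum_{j<m+t}\sqrt{pn_j}\Big)\le e^{2\sqrt{pw}}.$$

Enlarge the sum of each pair of members to a subspace of dimension $\lceil5\sqrt{pw}/c_1\rceil$, adding independent columns to the weight matrix if necessary. On each enlarged subspace, Fact 1 holds with error
$$C(p/w)^{1/6}\le Cc_0^{-t/6}(p/n_m)^{1/6}\le\delta2^{-t}(p/n_m)^{1/6}.$$
A union bound over the pairs gives failure probability at most $e^{-\sqrt{pw}}\le e^{-3^tp}$. The sum over $t\ge1$ is at most $e^{-2p}$. ∎

We call $G$ **good** if every $G_{i:d}$ is $\delta$-regular on $\{\mathbb R^{n_i}\}$. By Lemma 1 with $m=i$ and $p=n_i$, this fails with probability at most $\sum_ie^{-2n_i}\le e^{-k}$.

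We also use the identity
$$G_{i:j}(u)-G_{i:j}(v)=\int_0^1J_{i:j}\big(v+s(u-v)\big)(u-v)\,ds. \tag{5}$$
It holds because each preactivation is piecewise affine along the segment, and on each piece it either vanishes identically or has at most one zero. By (4) and (5), every $G_{i:j}$ in a good generator is $(1+\delta)$-Lipschitz.

### A.2 Angles and Their Derivatives

In the notation above, assume $\|u\|=\|v\|=1$ and $\|a\|,\|b\|\le1$. Decompose
$$a_t=\lambda_tu_t+\|u_t\|\tilde a_t,\qquad\tilde a_t\perp u_t,$$
and define $\tilde b_t\perp v_t$ in the same way. Put
$$\rho_t=\cos\theta_t=\langle\hat u_t,\hat v_t\rangle,\quad\omega_t=\langle\tilde a_t,\hat v_t\rangle,\quad\omega_t'=\langle\hat u_t,\tilde b_t\rangle,\quad\chi_t=\langle\tilde a_t,\tilde b_t\rangle.$$
In particular, $\lambda_0=\langle a,u\rangle$ and $\omega_0=\langle a,v-\rho_0u\rangle$.

**Lemma 2.** *In an $\epsilon$-regular network, with $\epsilon_t=\epsilon2^{-t}$,*
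$$\rho_t=\kappa(\rho_{t-1})+O(\epsilon_t),\qquad\lambda_t=\lambda_{t-1}+O(\epsilon_t),\qquad\omega_t=\kappa'(\rho_{t-1})\omega_{t-1}+O(\epsilon_t).$$
*The last relation also holds for $\omega_t'$. If $\sin\theta_{t-1}>0$, then*
$$|\chi_t|\le\kappa'(\rho_{t-1})|\chi_{t-1}|+\frac{|\omega_{t-1}\omega'_{t-1}|}{\pi\sin\theta_{t-1}}+O(\epsilon_t).$$
*Moreover, after $D$ layers,*
$$\langle u_D,v_D\rangle=\kappa_D(\rho_0)+O(\epsilon), \tag{6}$$
$$\langle a_D,v_D\rangle=\kappa_D(\rho_0)\langle a,u\rangle+\kappa_D'(\rho_0)\langle a,v-\rho_0u\rangle+O(D\sqrt\epsilon). \tag{7}$$

*Proof.* Let $U$ be the masked matrix of layer $t$ at $u_{t-1}$. Both $\hat u_{t-1}$ and $\tilde a_{t-1}$ are images of vectors in $V$ under the earlier masked matrices, so (3) applies to them. By (4), their norms are at most $2$. Hence
$$\|u_t\|/\|u_{t-1}\|=1+O(\epsilon_t),\qquad\langle U\tilde a_{t-1},U\hat u_{t-1}\rangle=O(\epsilon_t).$$
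Since $a_t=\lambda_{t-1}u_t+\|u_{t-1}\|U\tilde a_{t-1}$, we obtain the relation for $\lambda_t$ and also
$$\hat u_t=U\hat u_{t-1}+O(\epsilon_t),\qquad\tilde a_t=U\tilde a_{t-1}+O(\epsilon_t).$$
The same holds on the side of $v$.

Suppress the index $t-1$. By (3), the quantities $\rho_t,\omega_t,\chi_t$ equal
$$\langle\hat u,Q\hat v\rangle,\qquad\langle\tilde a,Q\hat v\rangle,\qquad\langle\tilde a,Q\tilde b\rangle$$
up to $O(\epsilon_t)$. Since $R\hat v=\hat u\perp\tilde a$, the first two are $\kappa(\rho)$ and $\kappa'(\rho)\omega$. The projections of $\tilde a,\tilde b$ on the plane of $u,v$ have lengths $|\omega|/\sin\theta$ and $|\omega'|/\sin\theta$, which bounds the third.

Finally, $\kappa$ is $1$-Lipschitz, so $\rho_t=\kappa_t(\rho_0)+O(\epsilon)$ for all $t$. Together with (4), this proves (6). The function $\kappa'$ takes values in $[0,1]$ and is $\frac12$-Hölder, so
$$\omega_D=\omega_0\prod_{t<D}\kappa'(\rho_t)+O(\epsilon)=\kappa_D'(\rho_0)\,\omega_0+O(D\sqrt\epsilon).$$
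Now (7) follows from $\langle a_D,v_D\rangle=\|u_D\|\|v_D\|(\lambda_D\rho_D+\omega_D)$. ∎

The next lemma is a perturbed form of the known $1/t$ decay of angles [3, 10].

**Lemma 3.** *Suppose $\rho_t\in[-1,1]$ and $|\rho_t-\kappa(\rho_{t-1})|\le10^{-3}2^{-t}$. Put $P_t=\prod_{j<t}\kappa'(\rho_j)$.*

*(a) We have $1-\rho_t\le50/(t+5)^2$.*

*(b) If $\rho_0\le1/2$, then $1-\rho_t\ge1/(t+5)^2$.*

*(c) If $|\rho_0|\le1/2$, then $P_t\asymp(t+1)^{-3}$.*

*(d) For $D\ge1$ and $0<s\le1$, we have $\kappa_D(1-s)-\kappa_D(0)\le CD^{-3}s^{-1/2}$.*

By Lemma 2 and the choice of $\delta$, the hypothesis holds for every pair of nonzero inputs to a good generator.

*Proof.* Put $s_t=1-\rho_t$ and $\psi(s)=\kappa(1-s)-(1-s)$. Then
$$s_t=s_{t-1}-\psi(s_{t-1})+\gamma_t,\qquad|\gamma_t|\le10^{-3}2^{-t}\le\tfrac12(t+4)^{-3}.$$
We have $\psi'(s)=\arccos(1-s)/\pi$ and $\sqrt{2s}\le\arccos(1-s)\le\pi\sqrt{s/2}$. Therefore
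$$0.3\,s^{3/2}\le\psi(s)\le0.48\,s^{3/2},$$
and $s-\psi(s)$ is nondecreasing on $[0,2]$. With $y=t+4$, parts (a) and (b) follow by induction from
$$\frac{50}{y^2}-\frac{106}{y^3}+\frac{0.5}{y^3}\le\frac{50}{(y+1)^2},\qquad\frac1{y^2}-\frac{0.98}{y^3}\ge\frac1{(y+1)^2}.$$

In part (c), every $\rho_j$ is at least $-1/2$ because $\kappa\ge0$. Both $\kappa'(\rho_j)=1-\psi'(s_j)$ and $s_{j+1}/s_j$ then lie in $[1/3,2]$. Expanding the arccosine gives $\psi'(s)=\frac32\psi(s)/s+O(s)$. Consequently,
$$\log\kappa'(\rho_j)=\tfrac32\log(s_{j+1}/s_j)+O\big(s_j+|\gamma_{j+1}|/s_j\big).$$
The errors are summable by (a) and (b). Thus $P_t\asymp s_t^{3/2}\asymp(t+1)^{-3}$.

For (d), use the exact orbit $\rho_t=\kappa_t(0)$ and put $j=\lceil\sqrt{50/s}\rceil$. By (a), $\kappa_j(0)\ge1-s$. Hence
$$\kappa_D(1-s)-\kappa_D(0)\le\rho_{D+j}-\rho_D=\sum_{t=D}^{D+j-1}\psi(s_t)\le CjD^{-3}.\qquad∎$$

### A.3 Layer-wise Recovery

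*Proof of Theorem 1.* Put $h_i=G_{0:i}(z^*)$ and $\nu=\max\{\|\xi\|,2^{-T}\|z^*\|\}$, so that $\nu\le\|z^*\|/(10d)$. We prove $\|y_i-h_i\|\le2\nu$ by downward induction. The case $i=d$ is immediate. For the inductive step, write $h=h_{i-1}$ and $W=W_i$.

**Step 1.** For $v\ne0$ we have $W^\top W_{+,v}=W_{+,v}^\top W_{+,v}$, and this matrix is within $\delta/2$ of $I$ by (3). Adding the estimates for $v$ and $-v$, with $v$ generic, gives $\|W\|^2\le2+\delta$. By (5),
$$\|W^\top(\phi_i(u)-\phi_i(h))-(u-h)\|\le\tfrac\delta2\|u-h\|.$$
One application of (2) therefore leaves error at most $\frac\delta2\|u-h\|+2\nu\sqrt{2+\delta}$. After $T$ applications,
$$\|u-h\|\le(\delta/2)^T\|h\|+2.84\,\nu\le3\nu.$$

**Step 2.** Let $v$ lie on the segment from $h$ to $u$. After any number of further layers, the image of this segment has length at most $3(1+\delta)\nu$. Its distance from the origin is at least
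$$(1-\delta)(\|h\|-3\nu)\ge0.69\|z^*\|.$$
The angle between the images of $u$ and $v$ is thus at most $0.45/d$ in every layer.

Write $K=J_{i-1:d}$. Summing (3) over at most $d$ layers and using $\|Q-I\|\le2\theta/\pi$, we get
$$\|K(u)^\top K(v)-I\|\le(1+\delta)^2\big(0.9/\pi+\delta\big)\le0.3.$$
Since $x=G_{i-1:d}(h)+\xi$, identity (5) gives
$$y_{i-1}-h=\int_0^1\big[I-K(u)^\top K(h+s(u-h))\big](u-h)\,ds+K(u)^\top\xi.$$
The norm of this vector is at most $0.9\nu+(1+\delta)\nu\le2\nu$. ∎

*Proof of Corollary 1.* Let $z^*$ minimize $f_x$ and put $\xi=x-G(z^*)$. We may assume $z^*\ne0$, since every ray contains $0$. The range of $G$ is a cone, so $\|G(z^*)\|\le\|x\|$.

If $\|\xi\|\le\|z^*\|/(10d)$, Theorem 1 and the Lipschitz bound give $\|G(y_0)-x\|\le4\|\xi\|+3\cdot2^{-T}\|x\|$. Otherwise, by Lemma 3(a), the image of the fixed ray passes within $10\|G(z^*)\|/d\le101\|\xi\|$ of $G(z^*)$. ∎

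### A.4 Lower Bounds

*Proof of Theorem 2.* Set
$$D=d-L\ge d/2,\qquad q=\lceil e^{5L}\rceil,\qquad\beta=\frac1{2(L+5)^2}.$$
Since $\kappa(0)=1/\pi$ and $\kappa'(\rho)=\frac12+\frac1\pi\arcsin\rho$, the Taylor coefficients of $\kappa$ are nonnegative. They sum to $\kappa(1)=1$. Composition preserves both properties, so
$$\kappa_D(\rho)=\sum_{\ell\ge0}\alpha_\ell\rho^\ell,\qquad\alpha_\ell\ge0,\qquad\sum_\ell\alpha_\ell=1.$$

**Step 1: auxiliary directions.** Append $q$ independent $\mathcal N(0,2I/n_{L+1})$ columns to $W_{L+1}$. This extends $G_{L:d}$ to a network $F$ on $\mathbb R^{n_L}\oplus\mathbb R^q$ with $F(h,0)=G_{L:d}(h)$. The new columns serve only to construct the noise.

Condition on $W_1,\dots,W_L$ and consider the subspaces $\mathrm{range}(J_{0:L}(z))\oplus\mathbb R^q$. Their dimension is at most $p=k+q$. By the configuration count in Lemma 1, their number is at most
$$\exp\Big(2\sum_{j\le L}\sqrt{kn_j}\Big)\le e^{4\sqrt{pn_L}}.$$
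Also $p/n_L\le3e^{5L}c_0^{-L}$. For large $c_0$, Lemma 1 shows that $F$ is $\epsilon$-regular on this family with $\epsilon=e^{-8L}$, except with probability $e^{-2k}$.

By Fubini's theorem, with probability at least $1-2e^{-k}$ over the original weights, $G$ is good and suitable columns exist. Fix such columns. The rest of the argument is deterministic.

**Step 2: changing the coefficients of the kernel.** Let $z^*$ be normalized and put $h^*=G_{0:L}(z^*)$. Let $g_1,\dots,g_q$ be the standard basis of $\mathbb R^q$. For $r\in[0,1]$, define
$$X_r=\frac1q\sum_{i=1}^qF\big(rh^*,\sqrt{1-r^2}\,g_i\big).$$
Thus $X_1=G(z^*)$. All inputs here are unit vectors. Two inputs with parameters $r,r'$ and different indices have inner product $rr'$, so (6) gives
$$\langle X_r,X_{r'}\rangle=\kappa_D(rr')+O(\epsilon+1/q).$$

For $z\ne0$, let $u$ be the unit vector along $G_{0:L}(z)$ and put $\rho=\rho(z)=\langle u,h^*\rangle$. Activations are nonnegative, so $\rho\in[0,1]$. Apply (7) at the point $(u,0)$ with $a=(J_{0:L}(z)w,0)$, where $w$ is any unit vector. Averaging over the inputs that define $X_r$ gives
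$$J(z)^\top X_r=J_{0:L}(z)^\top\big[\kappa_D(r\rho)u+r\kappa_D'(r\rho)(h^*-\rho u)\big]+O(d\sqrt\epsilon).$$

Now let $Y=\sum_j\zeta_jX_{r_j}$ with $\sum_j|\zeta_j|\le4^L+3$. Using the convention $0^0=1$, define its multipliers and its profile by
$$\mu_\ell=\sum_j\zeta_jr_j^\ell,\qquad\Psi(\rho)=\sum_{\ell\ge0}\alpha_\ell\mu_\ell\rho^\ell.$$
Since $d\le e^{L/4}$, both $16^L(\epsilon+1/q)$ and $4^Ld\sqrt\epsilon$ are $O(e^{-2L})$. By linearity,
$$\|Y\|^2=\sum_\ell\alpha_\ell\mu_\ell^2+O(e^{-2L}), \tag{8}$$
$$J(z)^\top Y=J_{0:L}(z)^\top\big[\Psi(\rho)u+\Psi'(\rho)(h^*-\rho u)\big]+O(e^{-2L}). \tag{9}$$

**Step 3: the observation.** Put $M=2L$ and $r=e^{-\beta/(2M)}$, and define
$$x=X_0+\sum_{j=0}^M(-1)^j\binom Mj X_{r^j}. \tag{10}$$
Its multipliers are $\mu_0=1$ and $\mu_\ell=(1-r^\ell)^M$ for $\ell\ge1$. From now on, $\mu_\ell$ and $\Psi$ refer to this vector.

The noise $x-X_1$ has multipliers $\mu_\ell-1$. For $\ell\ge1$,
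$$0\le1-\mu_\ell\le\min\{1,Mr^\ell\}\le(Mr^\ell)^{1/M}\le2r^{\ell/M}.$$
By (8) and Lemma 3(d),
$$\begin{aligned}\|x-G(z^*)\|^2&\le4\big[\kappa_D(e^{-\beta/M^2})-\kappa_D(0)\big]+O(e^{-2L})\\&\le\frac{CM}{D^3\sqrt\beta}+O(e^{-2L})=O(L^2d^{-3}).\end{aligned}$$

**Step 4: flatness.** The inequalities $1-e^{-y}\le y$ and $y\le e^{y-1}$ give, for $\ell\ge1$,
$$\mu_\ell\le\Big(\frac{\beta\ell}{2M}\Big)^M\le e^{\beta\ell/2-M}.$$
For $0\le\rho\le1-\beta$, it follows that
$$0\le\Psi'(\rho)\le e^{\beta-M}\sup_{\ell\ge1}\ell e^{-\beta\ell/2}\le\frac{e^{-2L}}\beta,\qquad|\Psi(\rho)-\alpha_0|\le\frac{e^{-2L}}\beta. \tag{11}$$

If $z\ne0$ makes an angle of at least $60^\circ$ with $z^*$, then $\rho(z)\le1-2\beta$ by Lemma 3(b). Equations (8), (9) and (11) yield
$$J(z)^\top x=\alpha_0J_{0:L}(z)^\top u+O(L^2e^{-2L}),\qquad\|x\|^2=\sum_\ell\alpha_\ell\mu_\ell^2+O(e^{-2L}).$$
Neither main term depends on $z^*$. At $z=0$ we have $J(0)=0$, and we take the first main term to be $0$.

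Define $A_0$ by substituting the two main terms into
$$f_x(z)=\tfrac12\|G(z)\|^2-\langle z,J(z)^\top x\rangle+\tfrac12\|x\|^2,\qquad\nabla f_x(z)=J(z)^\top G(z)-J(z)^\top x.$$
On the required region, $\|A_x(z)-A_0(z)\|=O(L^2e^{-2L})$. This is at most $e^{-L}$ for $d\ge d_0$. ∎

*Proof of Corollary 2.* Let the oracle answer truthfully inside the open $60^\circ$ cone around $z^*$, and with $A_0$ elsewhere. Compare the real run with a reference run that uses the same internal randomness and always receives $A_0$.

The queries and output of the reference run are independent of $z^*$. Each lies in the cone with probability at most $e^{-k/8}$. This follows from the cap bound $\Pr[\langle s,v\rangle\ge t]\le e^{-kt^2/2}$ for a uniform unit vector $s$ and a fixed unit vector $v$ [21, Lemma 2.2]. Unless one of these $N+1$ events occurs, the two runs coincide and fail.

For Gaussian errors, add such errors to the reference answers too. Outside the cone, the two answer distributions are within $e^{-L}/\sigma$ in total variation. Coupling them one query at a time gives the additional term.

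Finally, for a nonzero $z$ outside the cone, Lemma 3(b) puts the cosine between $G(z)$ and $G(z^*)$ in $[0,1-(d+5)^{-2}]$. Hence $\|G(z)-G(z^*)\|\ge\|G(z^*)\|/(d+5)$, and this also holds at $z=0$. ∎

*Proof of Theorem 3.* Keep the notation above and put $x'=x+X_0-X_{1/2}$. By (8) and Lemma 3(d),
$$\|X_0-X_{1/2}\|^2=\kappa_D(1/4)-\kappa_D(0)+O(e^{-2L})=O(d^{-3}).$$
This proves the noise bound.

For $z\ne0$, put $H(z)=\langle G(z),x'\rangle/\|G(z)\|$. Apply (9) to $x'$ and take the inner product with $z$. Using (11) and $\|G(z)\|=(1+O(\epsilon))\|G_{0:L}(z)\|$, we obtain
$$H(z)=2\alpha_0-\kappa_D(\rho(z)/2)+O(d^{-4})\qquad\text{whenever }\rho(z)\le1-\beta.$$
Since $\alpha_0=1-O(d^{-2})$, we have $H\ge1/2$ on this region. Moreover,
$$f_{x'}(z)\ge\tfrac12\big(\|x'\|^2-H(z)^2\big),$$
with equality at $z_0$ because $z_0$ is optimal on its ray.

We have $\rho(z_0)\le1-2\beta$. The function $\kappa_D$ is convex on $[0,1]$, and $\kappa_D'(0)\ge cd^{-3}$ by Lemma 3(c). Every $z$ with $\rho(z)=1-\beta$ therefore satisfies
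$$H(z_0)-H(z)\ge c\beta d^{-3}-O(d^{-4})>0,$$
and so $f_{x'}(z)>f_{x'}(z_0)$. Also $f_{x'}(0)>f_{x'}(z_0)$.

The path thus avoids the origin and, by continuity, remains in $\{\rho<1-\beta\}$. There,
$$(1+\delta)\|z-z^*\|\ge\|G_{0:L}(z)-h^*\|\ge\sqrt{1-\rho(z)^2}\ge\sqrt\beta\ge c/\log d.\qquad∎$$

### A.5 Recovery from Gradients

*Proof of Theorem 4.* For a unit vector $z$, let
$$B(z)=\frac1{\|G(z)\|}\Big(I-\frac{G(z)G(z)^\top}{\|G(z)\|^2}\Big)J(z).$$
Since $G(z)=J(z)z$,
$$B(z)^\top x=\frac1{\|G(z)\|}\Big(I-\frac{J(z)^\top G(z)z^\top}{\|G(z)\|^2}\Big)\big(J(z)^\top G(z)-\nabla f_x(z)\big).$$
One query therefore determines $B(z)^\top x$ to within $3\tau$. The algorithm draws $N=d^3$ independent uniform unit vectors $z_1,\dots,z_N$ and outputs its estimate of $\bar B^\top x$, where $\bar B=\frac1N\sum_jB(z_j)$.

Let $u,v$ be unit vectors with $|\rho_0|\le1/2$, and use the notation of Appendix A.2. Then $B(u)a=\tilde a_d$. Divide the recursions of Lemma 2 by $P_t\asymp(t+1)^{-3}$ and sum them. Since $\sum_tt^32^{-t}<\infty$,
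$$\omega_t=P_t\big(\omega_0+O(\delta)\big),$$
and likewise for $\omega'_t$. By Lemma 3(b) and $\rho_t\ge-1/2$, we have $\sin\theta_{t-1}\ge c/t$. Hence
$$\frac{|\chi_t|}{P_t}\le\frac{|\chi_{t-1}|}{P_{t-1}}+O\big(t^{-2}+\delta t^32^{-t}\big),$$
so $|\chi_d|=O(d^{-3})$. As $a$ and $b$ were arbitrary,
$$\frac{B(u)^\top G(v)}{\|G(v)\|}=P_d\big(v-\rho_0u+O(\delta)\big),\qquad\|B(u)^\top B(v)\|\le Cd^{-3}. \tag{12}$$

By the cap bound, with probability at least $1-4d^6e^{-ck}$, all pairwise cosines among $z^*,z_1,\dots,z_N$ are at most $0.01$ in absolute value. On this event, (12) gives
$$\|\bar B\|^2\le2/N+Cd^{-3}=O(d^{-3}),\qquad\bar B^\top G(z^*)=\Lambda\,(\hat z^*+w),$$
where $\Lambda\asymp d^{-3}\|z^*\|$ and $\|w\|\le0.01+O(\delta)\le0.02$.

The noise and the oracle change the output by at most $Cd^{-3/2}\|\xi\|+3\tau$. This is at most $0.03\Lambda$ when the constant $c$ in the theorem is small enough. The angle between the output and $z^*$ is then at most $\arcsin0.05<3^\circ$. ∎
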